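\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Cumulative Kullback-Leibler divergence and the minimax rate of minimum divergence estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the smallest Wasserstein error that can be guaranteed by minimizing a divergence between the data and a model. Let the true distribution lie within $\eps$ of a model of fixed finite size, and let $\delta_n$ be the worst-case error of the empirical distribution. The rate is $\eps+n^{-1/2}+\sqrt{\eps\delta_n}$. The lower bound holds on every compact metric space, for every criterion that is not built from the model. Other estimators avoid the last term, so no divergence gives a minimax estimator in dimension three or more. The rate is attained by a multivariate, localized form of the cumulative Kullback-Leibler estimator. This estimator needs no densities, and it also gives finite-sample confidence regions.
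\end{abstract}

\section{Introduction}

The Kullback-Leibler divergence $\int p\log(p/q)$ compares two densities. To minimize it, or another disparity, over a continuous model, one usually begins by smoothing the data; see Basu and Lindsay (1994) and Basu et al.\ (2011). Liu (2007) avoided densities by working with survival functions. The resulting cumulative divergence is
\[
CKL(\bar F\|\bar G)=\int_0^\infty\Big\{\bar F\log\frac{\bar F}{\bar G}-\bar F+\bar G\Big\}\,dx .
\]
When $\bar F$ is the empirical survival function of $X_1,\dots,X_n$, the part that depends on $G$ is
\begin{equation}\label{eq:old}
g(G)=E_G(X)-\frac1n\sum_{i=1}^n h_G(X_i),\qquad h_G(x)=\int_0^x\log\bar G(y)\,dy .
\end{equation}
A minimizer of $g$ is called a minimum $CKL$ estimator ($MCKLE$). Mehrali and Asadi (2016) extended it to the real line and studied its consistency, its asymptotic normality, and the associated intervals and tests. Okhrin and Zografos (2026) gave an asymptotic theory for multivariate cumulative power divergences.

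These proposals share one aim: a single divergence that can be computed from the raw sample and works well in any model. It is natural to ask how well such a divergence can work, and which one is best.

Let $\X$ be a compact metric space of diameter one. Write $Pf=\int f\,dP$, and let
\[
W(P,Q)=\max\{Ph-Qh:\ h\text{ is 1-Lipschitz}\}
\]
be the Wasserstein distance, which is also the least mean distance over all couplings of $P$ and $Q$. On the line it equals $\int|\bar F-\bar G|\,dx$. For the discrete metric it is the total variation distance. Let $P_n$ be the empirical distribution of $n\ge2$ independent observations from $P$, and put
\[
\delta_n=\sup_P E\,W(P,P_n).
\]

By a \emph{criterion} we mean any extended real function $g(Q)=g(X_1,\dots,X_n;Q)$ of the sample and of one candidate distribution, measurable in the sample. A \emph{minimum divergence estimator} in a model $\M$ is a minimizer $\widehat P$ of $g$ over $\M$. The only restriction is that the value given to $Q$ does not depend on the other members of $\M$. This covers \eqref{eq:old}, proper scoring rules, spacing methods, kernel and transport distances, and disparities with a bandwidth chosen from the data. The best guarantee available for models with two elements is
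\begin{equation}\label{eq:R}
R_n(\eps)=\inf_g\ \sup_{P,Q,Q':\,W(P,Q)\le\eps}E\,W(P,\widehat P),\qquad \M=\{Q,Q'\}.
\end{equation}
Ties are resolved against the statistician, since otherwise any rule could be hidden in the tie-breaking of a constant criterion.

Two benchmarks are classical. The criterion $W(P_n,Q)$ gives $R_n(\eps)\le\eps+2\delta_n$ by the triangle inequality; see Donoho and Liu (1988) and Bernton et al.\ (2019). In dimension $d\ge3$, however, $\delta_n$ is of order $n^{-1/d}$. On the other hand, one may take a function $h$ attaining $W(Q,Q')$ and choose the candidate whose integral of $h$ is nearer to $P_nh$. If $Q'$ is chosen, then $W(Q,Q')\le2|P_nh-Qh|$, so this Scheff\'e rule has risk at most
\begin{equation}\label{eq:scheffe}
3\eps+n^{-1/2}.
\end{equation}
It looks at both candidates at once. The estimators of Yatracos (1985), Devroye and Lugosi (2001), Baraud et al.\ (2017) and Bai et al.\ (2019) likewise build their criterion from the model. Kernel discrepancies give a bound like \eqref{eq:scheffe} with a fixed criterion, but in a weaker metric (Ch\'erief-Abdellatif and Alquier, 2022). Particular criteria are known to be suboptimal in large models (Birg\'e and Massart, 1993).

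Our main result, Theorem \ref{th:main}, is that up to logarithmic factors
\begin{equation}\label{eq:law}
R_n(\eps)\approx\eps+n^{-1/2}+\sqrt{\eps\,\delta_n}\,,
\end{equation}
and that an extension of the $MCKLE$ attains this rate without knowing $\eps$. Thus the additive term $\delta_n$ can be removed, but its geometric mean with $\eps$ cannot, whatever divergence is used.

On a finite alphabet, the same geometric mean occurs in the tolerant testing rates of Canonne et al.\ (2022). Their lower bound concerns deciding whether $W(P,Q)$ is small. A criterion only has to rank the candidates, which can be far easier, so their bound does not give \eqref{eq:law}. We combine moment matching, as used by them and by Wu and Yang (2016), with a Condorcet cycle. We construct three candidates such that, on the same sample, the first should beat the second, the second the third, and the third the first.

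Section \ref{sec:ext} extends the $CKL$ divergence to $\mathbb R^d$ and proves its basic inequalities. Section \ref{sec:prop} contains the risk bound, the matching lower bound, and confidence regions. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{A Multivariate Extension of $MCKLE$}\label{sec:ext}

We first write \eqref{eq:old} in a form that does not use the order of the line. Let $U$ be standard exponential and $\Psi_0(f)=E\sup_{x\ge0}\{f(x)+Ux\}$. Since $\log\bar G$ is nonincreasing,
\[
\Psi_0(h_G)=\int_0^\infty E\,(U+\log\bar G(y))_+\,dy=E_G(X).
\]
The maximizing $x$ has distribution $G$, so $h_G$ maximizes $f\mapsto\int f\,dG-\Psi_0(f)$. Moreover, \eqref{eq:old} reads $g(G)=\Psi_0(h_G)-P_nh_G$. We keep this structure, but we make $U$ bounded and symmetric, and we tie $x$ to a preliminary estimate of the distribution.

Let $B\subset\mathbb R^d$ be the closed ball of diameter one centered at zero, and let $\lambda$ be the uniform distribution on $B$. Fix a finitely supported distribution $A$ on $B$, called the \emph{anchor}, and a number $0<\delta\le1$. Put
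\[
K=2\log(2^d/\delta),\qquad \beta=\delta/6,
\]
so that $K\ge d$. From now on $U$ has density $\rho(u)\propto e^{-K|u|}$ on $\{|u|\le1\}$. For continuous $f$ on $B$, define
\begin{equation}\label{eq:Psi}
\psi_y(f)=E\max_{x\in B}\{f(x)+\langle U,x-y\rangle-2|x-y|\},\qquad
\Psi(f)=\frac1\beta\log\int e^{\beta\psi_y(f)}A(dy).
\end{equation}
The functional $\Psi$ is convex and nondecreasing, and $\Psi(f+a)=\Psi(f)+a$ for constants $a$.

The maximum in \eqref{eq:Psi} is convex in $U$, and every maximizer $x$ gives a subgradient $x-y$. Hence the maximizer is almost surely unique. Let $Q_f$ be its distribution when $y$ is drawn, independently of $U$, with probabilities proportional to $e^{\beta\psi_y(f)}A(dy)$. Differentiation of the maximum and dominated convergence give
\begin{equation}\label{eq:grad}
\frac{d}{dt}\Psi(f+th)\Big|_{t=0}=Q_fh .
\end{equation}

Replacing $f$ by $\max_{x'}\{f(x')-3|\cdot-x'|\}\ge f$ does not change $\Psi(f)$, because the other terms inside the maximum in \eqref{eq:Psi} are 3-Lipschitz in $x$. By the Arzel\`a-Ascoli theorem, $Qf-\Psi(f)$ therefore has a 3-Lipschitz maximizer for every distribution $Q$ on $B$.

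\begin{definition}
A \emph{potential} of $Q$ is a 3-Lipschitz maximizer $f_Q$ of $Qf-\Psi(f)$, normalized by $\Psi(f_Q)=0$. For given potentials of $P$ and $Q$, we set
\[
CKL(P\|Q)=P(f_P-f_Q)\ \ge 0 .
\]
\end{definition}

By \eqref{eq:grad}, $Q_{f_Q}=Q$.

\begin{example}
Let $d=1$ and let $A$ be the point mass at zero. Let $F$ and $G$ be the distribution functions of $P$ and $Q$, and let $q$ be the quantile function of $U$. Up to a constant, $2|x|-\int_0^xq(G(y))\,dy$ is a potential of $Q$, and
\[
CKL(P\|Q)=\int_B\int_{G(x)}^{F(x)}\{q(v)-q(G(x))\}\,dv\,dx .
\]
Where $F,G\ge1/2$, the inner integral is $K^{-1}$ times Liu's integrand for $\bar F+a$ and $\bar G+a$, with $a=1/(2e^K-2)$. Where $F,G\le1/2$, the same holds for $F+a$ and $G+a$. Up to a constant factor, this is the two-sided divergence of Mehrali and Asadi (2016), with both tails raised by $a$ and with the change of tail made at level $1/2$ instead of at the origin.
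\end{example}

For a one-point anchor, $CKL$ is the duality gap of a quadratic transport problem, and it is also a perturbed-maximum loss in the sense of Berthet et al.\ (2020). Carlier et al.\ (2024) bounded such gaps below by a power of a Wasserstein distance. The first part of the next proof adapts the variance inequality of Delalande and M\'erigot (2023), by the route of Delalande (2022). The second uses integration by parts as in Abernethy et al.\ (2014); see Suggala and Netrapalli (2020) for linear perturbations of Lipschitz objectives. The new ingredient is the anchor. It produces the small factor $\delta+W(Q_f,A)$, on which \eqref{eq:law} depends.

\begin{lemma}\label{lem:Psi}
(a) For continuous $f_0$ and $f_1$,
\[
\log Q_{f_0}e^{\beta(f_1-f_0)}\le\beta\{\Psi(f_1)-\Psi(f_0)\}.
\]
(b) If $f$ is 3-Lipschitz, $h$ is 1-Lipschitz and $0\le t\le1/(4K)$, then
\[
\Psi(f+th)-\Psi(f)-tQ_fh\le eK\{\delta+W(Q_f,A)\}\,t^2 .
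\]
\end{lemma}

\begin{proof}
For $s\ge2$, replace the maximum in \eqref{eq:Psi} by
\[
\phi_y(f,u)=\frac1s\log\int\exp\big(s\{f(x)+\langle u,x-y\rangle-2|x-y|\}\big)\lambda(dx).
\]
This gives smooth convex functionals $\psi^s_y$ and $\Psi^s$. Draw $Y$ with probabilities proportional to $e^{\beta\psi^s_y(f)}A(dy)$, draw $U$ independently, and then draw $X$ with $\lambda$-density proportional to the integrand above. Let $Q^s_f$ be the distribution of $X$. The first derivative of $\Psi^s$ at $f$ is $Q^s_f$, and the second is the nonnegative bilinear form with
\begin{equation}\label{eq:hess}
V_f(h,h)=sE\Var(h(X)\mid Y,U)+\beta\Var E(h(X)\mid Y).
\end{equation}
As $s\to\infty$, $\Psi^s\to\Psi$ pointwise. By convexity and \eqref{eq:grad}, also $Q^s_fh\to Q_fh$ for every continuous $h$.

(a) Fix $f$, $h$ and $y$, and write $\phi(t,u)=\phi_y(f+th,u)$. This function is jointly convex and is 1-Lipschitz in $u$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $t\mapsto Ee^{-\phi(t,U)/2}$ is log-concave. Two differentiations at $t=0$ give
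\[
\Var_*(\partial_t\phi)\le2E_*\,\partial_t^2\phi,
\]
where the star refers to the density proportional to $e^{-\phi(0,u)/2}\rho(u)$. The ratio of this density to $\rho$ varies by a factor of at most $e$. Hence $\Var(\partial_t\phi)\le2eE\,\partial^2_t\phi$ under $\rho$, and
\[
\Var(h(X)\mid Y=y)=\Var(\partial_t\phi)+s^{-1}E\,\partial_t^2\phi\le6E\,\partial_t^2\phi .
\]
Since $\beta\le1/6$, it follows from \eqref{eq:hess} that $V_f(h,h)\ge\beta\Var h(X)$.

Now let $f_t=\beta^{-1}\log\{(1-t)e^{\beta f_0}+te^{\beta f_1}\}$ and $\zeta(t)=e^{\beta\Psi^s(f_t)}$. With dots for derivatives in $t$, we have $\ddot f_t=-\beta\dot f_t^2$, and therefore
\[
\ddot\zeta=\beta\zeta\,\{V_{f_t}(\dot f_t,\dot f_t)-\beta\Var_{Q^s_{f_t}}(\dot f_t)\}\ge0 .
\]
Thus $\zeta(1)\ge\zeta(0)+\dot\zeta(0)=\zeta(0)\,Q^s_{f_0}e^{\beta(f_1-f_0)}$. Letting $s\to\infty$ proves (a).

(b) Let $h$ be any 1-Lipschitz function. Given $Y=y$ and $U=u$,
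\[
s\Var h(X)\le s\operatorname{tr}\operatorname{Cov}(X)=\Delta_u\phi_y,\qquad
|\nabla_u\phi_y|\le E|X-y|\le1 .
\]
Inside the unit ball, $|\nabla\rho|=K\rho$ almost everywhere. The surface integral of $\rho$ over the unit sphere is at most $d\,2^de^{-K/2}\le K\delta$, as one sees by restricting the normalizing integral to $|u|\le1/2$. The divergence theorem then bounds the first term of \eqref{eq:hess} by $K\delta+KE|X-Y|$. The second term is at most $\beta\le K\delta$.

Put $\Lambda^s(f)=Q^s_ff-\Psi^s(f)$. Nonnegativity of relative entropy, applied to $Y$ and then to $X$ given $(Y,U)$, shows that
\[
\Psi^s(f)\le E\psi^s_Y(f)\le E\{f(X)+\langle U,X-Y\rangle-2|X-Y|\}\le Q_f^sf-E|X-Y| .
\]
Consequently, for every continuous $f$ and every 1-Lipschitz $h$,
\begin{equation}\label{eq:upperhess}
V_f(h,h)\le K\{2\delta+\Lambda^s(f)\}.
\end{equation}

Take $f$ and $h$ as in (b), and let $\kappa(t)=K\{2\delta+\Lambda^s(f+th)\}$. For $0\le t\le 1$ the function $f+th$ is 4-Lipschitz. By the Cauchy-Schwarz inequality and \eqref{eq:upperhess},
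\[
\kappa'(t)=KV_{f+th}(f+th,h)\le4K\kappa(t).
\]
So $\kappa(t)\le e\kappa(0)$ for $t\le1/(4K)$. Taylor's formula, followed by $s\to\infty$, bounds the left side of (b) by
\[
\tfrac12\,eK\{2\delta+Q_ff-\Psi(f)\}\,t^2 .
\]
Finally, $EU=0$ gives $\psi_y(f)\ge f(x)-2|x-y|$ for all $x$ and $y$. Integrate this over an optimal coupling of $Q_f$ and $A$, and use Jensen's inequality $\Psi(f)\ge\int\psi_y(f)A(dy)$. The result is $Q_ff-\Psi(f)\le2W(Q_f,A)$, which proves (b).
\end{proof}

\begin{theorem}\label{th:ineq}
For distributions $P,Q$ on $B$ and any choice of potentials, put $Z=f_P-f_Q$ and $D=CKL(P\|Q)$. Then
\begin{gather}
D\le6W(P,Q),\qquad W(P,Q)\le4eKD+\sqrt{4eK\{\delta+W(P,A)\}D},\label{eq:pinsker}\\
|Z|\le6,\qquad Pe^{-\beta Z}\le1,\qquad PZ^2\le6eD/\delta .\label{eq:central}
\end{gather}
\end{theorem}

\begin{proof}
Write $w=W(P,Q)$. Since $QZ\le0$ and $Z$ is 6-Lipschitz, $D\le PZ-QZ\le6w$.

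Choose a 1-Lipschitz $h$ with $Ph-Qh=w$. Put $S=\delta+W(P,A)+w$ and $t=w/(2eKS)\le1/(4K)$. The optimality of $f_P$ and Lemma \ref{lem:Psi}(b) give
\[
D\ge P(f_Q+th)-\Psi(f_Q+th)-Pf_Q\ge tw-eKSt^2=\frac{w^2}{4eKS}.
\]
Solving this quadratic inequality for $w$ completes \eqref{eq:pinsker}.

The function $Z$ vanishes somewhere. Otherwise it would have a constant sign and be bounded away from zero, contradicting $\Psi(f_P)=\Psi(f_Q)$. Hence $|Z|\le6$. The second assertion of \eqref{eq:central} is Lemma \ref{lem:Psi}(a). The third follows from it, since $|\beta Z|\le1$ and $e^z\ge1+z+z^2/e$ for $z\ge-1$.
\end{proof}

The middle inequality in \eqref{eq:central} is the central condition of van Erven et al.\ (2015). It allows $e^{\beta f_Q}$ to be used like a likelihood, even when the distributions in the model are mutually singular.

To make the potentials unique, we replace each candidate $Q$ by $\widetilde Q=(1-1/n)Q+\lambda/n$.

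\begin{corollary}\label{cor:stab}
The potential of $\widetilde Q$ is unique. If $\delta\ge1/n$ and $W(Q,R)\le n^{-d-4}$, then $\|f_{\widetilde Q}-f_{\widetilde R}\|_\infty\le17/n$.
\end{corollary}

\begin{proof}
Let $Z=f_{\widetilde Q}-f_{\widetilde R}$, and let $|Z|$ attain its maximum $z\le6$ at $x_0$. Then $|Z|\ge z/2$ on $x_0+(z/12)(B-x_0)\subset B$. By Theorem \ref{th:ineq},
\[
36(z/12)^{d+2}\le\lambda Z^2\le n\widetilde QZ^2\le36\,en\,W(Q,R)/\delta .
\]
Both claims follow.
\end{proof}

\begin{definition}\label{def:est}
Let $m=\lfloor n/2\rfloor$. Take as anchor the empirical distribution $A=P_m$ of $X_1,\dots,X_m$, and let $P'$ be the empirical distribution of the other $n'=n-m$ observations. An $MCKLE$ in a model $\M$ is any minimizer over $\M$ of
\[
g(Q)=-P'f_{\widetilde Q},
\]
or equivalently of $CKL(P'\|\widetilde Q)$.
\end{definition}

This $g$ is a criterion in the sense of the Introduction. By uniqueness and compactness it is jointly continuous in the sample and in $Q$. In particular, an $MCKLE$ exists in every nonempty $W$-closed model.

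\section{Finite-sample properties of estimators}\label{sec:prop}

We shall use two consequences of Jensen's inequality: $EW(P,P_k)$ is nonincreasing in $k$, and $kEW(P,P_k)$ is nondecreasing. In particular $\delta_m\le3\delta_n$. A fair coin on two points at distance one gives $3\delta_n\ge n^{-1/2}$, by Khintchine's inequality. All risk bounds below hold for the worst minimizer.

\subsection{Risk of the $MCKLE$}

\begin{theorem}\label{th:upper}
Let $\M$ be a closed model on $B$ that contains an $n^{-d-4}$-net, for $W$, with at most $e^{H-1}$ elements. Let $P$ be any distribution on $B$, and put $\eps=\min_{Q\in\M}W(P,Q)$. If $\max\{1/n,\,EW(P,P_m)\}\le\delta\le1$, then the $MCKLE$ satisfies
\begin{equation}\label{eq:upper}
EW(P,\widehat P)\le CK\Big(\eps+\sqrt{\eps\delta}+\sqrt{H/n}\Big).
\end{equation}
For $\delta=1$ it also satisfies $EW(P,\widehat P)\le C\sqrt{d(\eps+H/n)}$.
\end{theorem}

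\begin{proof}
Condition on the anchor and fix a potential $f_P$. Put
\[
D(Q)=P(f_P-f_{\widetilde Q}),\qquad D'(Q)=P'(f_P-f_{\widetilde Q}).
\]
By \eqref{eq:central} and Bernstein's inequality, for each $Q$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|D'(Q)-D(Q)|\le\sqrt{\frac{12e\,xD(Q)}{n'\delta}}+\frac{8x}{n'}\le\frac{D(Q)}2+\frac{Cx}{n\delta}.
\]
Apply this with $x=H+t$ at all points of the net, and extend it to $\M$ by Corollary \ref{cor:stab}. Let $Q^*\in\M$ attain $\eps$. Since $D'-g$ does not depend on $Q$, with probability at least $1-e^{-t}$ we have
\begin{equation}\label{eq:unif}
D(Q)\le3D(Q^*)+2\{g(Q)-g(Q^*)\}+\frac{C(H+t)}{n\delta}\qquad\text{for all }Q\in\M .
\end{equation}
Also $D(Q^*)\le6(\eps+1/n)$, by \eqref{eq:pinsker}. Since $g(\widehat P)\le g(Q^*)$ and differences of potentials are 6-Lipschitz, we have the further bound $D(\widehat P)\le D(Q^*)+6W(P,P')$. Here $EW(P,P')\le\delta$. Taking expectations in the two bounds yields
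\[
ED(\widehat P)\le C\tau,\qquad \tau=\eps+\min\Big\{\delta,\frac{H}{n\delta}\Big\}\ge\frac1n .
\]
Now use the second inequality in \eqref{eq:pinsker}, the bound $W(Q,\widetilde Q)\le1/n$, and the Cauchy-Schwarz inequality with $EW(P,A)\le\delta$. They give
\begin{equation}\label{eq:last}
EW(P,\widehat P)\le C\big(K\tau+\sqrt{K\delta\tau}\big).
\end{equation}
This implies \eqref{eq:upper}, because $\tau\le\eps+\sqrt{H/n}$ and $\delta\tau\le\eps\delta+H/n$. For $\delta=1$ we have $K\le2d$, and the last assertion follows from \eqref{eq:last} and $W\le1$.
\end{proof}

\begin{example}
Let $Q_\theta$ be the distribution of a $B$-valued random vector $T_\theta$, for $\theta\in[0,1]^p$. Assume only that $E|T_\theta-T_{\theta'}|\le b\|\theta-\theta'\|_\infty$. Then we may take $H=1+p\log(1+bn^{d+4})$. In a correctly specified model of this kind, the $MCKLE$ has Wasserstein error $O(\sqrt{\log n/n})$ in every fixed dimension. Neither densities, identifiability nor differentiability are required.
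\end{example}

\subsection{Optimality among minimum divergence estimators}

We return to a general compact metric space $\X$ of diameter one. The lower bound needs three lemmas. The first builds the cycle in one coordinate. Indices $i$ are read modulo 3.

\begin{lemma}\label{lem:cycle}
Let $k\ge1$ and $J\ge0$ be integers, and put $\eta=2^{-J}/\{72k^6(J+1)\}$. There are $[-1,1]$-valued random variables $\xi$ and $z_i,\xi_i$ $(i=1,2,3)$, with each $z_i$ taking finitely many values, such that for every $i$:
\begin{itemize}
\item[(i)] $|z_i-z_{i+1}|\ge\eta$;
\item[(ii)] $\Pr(\xi_i\ne z_i)\le(J+1)4^{-J}$;
\item[(iii)] given $(z_i,z_{i+1})$, the variables $\xi$ and $\xi_i$ have the same first $k$ moments.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma=8k^6$. Draw $j\in\{0,\dots,J\}$ with probability $4^{-j}/S$, where $S\ge1$ is the normalizing sum. Let $(v_1,v_2,v_3)$ be the vector
\[
2^{j-1}\eta\,(3j-1,\ 3j+1,\ 3j+3),
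\]
after an independent uniform sign change and an independent uniform cyclic shift. Then
\begin{equation}\label{eq:v}
|v_i-v_{i+1}|\ge\eta,\qquad |v_i|\le\frac1{6\Gamma},\qquad
Ev_i^2\le\frac94(J+1)^3\eta^2=\frac{(J+1)4^{-J}}{36\Gamma^2}.
\end{equation}

For $1\le j\le J$, the event $v_2-v_1=2^j\eta$ arises in two ways at level $j$ with the positive sign, and in one way at level $j-1$ with the negative sign. Therefore
\[
E(v_1;\,v_2-v_1=2^j\eta)=\frac{\eta}{6S}\big\{4^{-j}2^{j-1}\cdot6j-4^{-(j-1)}2^{j-2}\cdot3j\big\}=0 .
\]
The expectation also vanishes for $j=0$, and negative differences are treated by symmetry. Only the differences $\pm2^{J+1}\eta$ remain, so
\begin{equation}\label{eq:tele}
\sum_b|E(v_1;\,v_2-v_1=b)|\le\tfrac12(J+1)2^{-J}\eta=\frac{4^{-J}}{18\Gamma}.
\end{equation}

Let $p$ be independent of $(v_1,v_2,v_3)$ and uniform on the $2/\eta+1$ multiples of $\eta/2$ in $[-1/2,1/2]$. Put
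\[
z_i=p-v_i,\qquad e_i=E(v_i\mid z_i,z_{i+1}).
\]
Then (i) holds. The probability function $\varphi$ of $p$ satisfies $\sum_z|\varphi(z+v_1)-\varphi(z)|\le2|v_1|$. Knowing $(z_1,z_2)$ is the same as knowing $(z_1,v_2-v_1)$, so \eqref{eq:tele} gives
\[
E|e_1|=\sum_{z,b}\big|E\{v_1\varphi(z+v_1);\,v_2-v_1=b\}\big|\le\frac{4^{-J}}{18\Gamma}+2Ev_1^2 .
\]
By cyclic symmetry the same bound holds for $e_2$ and $e_3$. Define
\[
w=\Gamma\sum_{i=1}^3(|e_i|+v_i^2).
\]
The last bound and \eqref{eq:v} show that $0\le w\le1$ and $Ew\le(J+1)4^{-J}$. Given all the preceding variables, let $\xi=p$ with probability $1-w$. Otherwise draw $\xi$ from the uniform distribution $\mu$ on $[-1,1]$.

It remains to construct $\xi_i$. Write $E_i$ for expectation given $(z_i,z_{i+1})$, and put $\bar w=E_iw$. For a polynomial $q$ let
\[
T(q)=E_i\big[(1-w)\{q(p)-q(z_i)\}\big].
\]
Let $\ell_0,\dots,\ell_k$ be the Legendre polynomials, so that $|\ell_j|\le1$ on $[-1,1]$ and $\int\ell_j^2d\mu=1/(2j+1)$. Markov's inequality $\|q'\|_\infty\le(\deg q)^2\|q\|_\infty$ on $[-1,1]$ bounds $|\ell_j'|$ and $|\ell_j''|$ by $k^4$. Taylor's formula at $z_i$ then gives
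\[
|T(\ell_j)|\le k^4\big\{|e_i|+E_i(w|v_i|)+E_iv_i^2\big\}\le2k^4\bar w/\Gamma .
\]
Hence $\chi=\sum_{j=0}^k(2j+1)T(\ell_j)\ell_j$ satisfies $|\chi|\le2k^4(k+1)^2\bar w/\Gamma\le\bar w$ on $[-1,1]$. Moreover $\int q\chi\,d\mu=T(q)$ whenever $\deg q\le k$. In particular $\int\chi\,d\mu=0$.

Given $(z_i,z_{i+1})$, let the distribution of $\xi_i$ be the sum of the nonnegative measure $(\bar w+\chi)\,d\mu$ and an atom of mass $1-\bar w$ at $z_i$. Then $\Pr(\xi_i\ne z_i)\le Ew$, which is (ii). For $\deg q\le k$,
\[
E_iq(\xi_i)=(1-\bar w)q(z_i)+\bar w\,\mu q+T(q)=E_i\{(1-w)q(p)\}+\bar w\,\mu q=E_iq(\xi),
\]
which is (iii).
\end{proof}

The second lemma finds a scale of $\X$ that accounts for $\delta_n$. Its first step is the chaining argument of Dudley (1969).

\begin{lemma}\label{lem:pairs}
There are $r\in(0,1]$, an integer $1\le N\le n$, and $2N$ points of $\X$ at mutual distances at least $r$, such that the points form $N$ pairs of diameter at most $8r$ and $r\sqrt{N/n}\ge c\,\delta_n/\log n$.
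\end{lemma}

\begin{proof}
For $j\ge0$, let $S_j$ be a largest set with mutual distances greater than $4^{-j}$. It is a $4^{-j}$-net, and $|S_0|=1$. Put
\[
m_j=\min(|S_j|,n),\qquad b_j=4^{-j}\sqrt{m_j/n},\qquad b=\max_jb_j .
\]
Let $I\ge1$ be the first index with $|S_I|\ge n$ or $4^{-I}\le n^{-1/2}$. Then $I\le C\log n$ and $4^{-I}\le b$.

Send each point to a nearest point of $S_{I-1}$, send that point to a nearest point of $S_{I-2}$, and so on. Call the resulting Borel maps $\pi_j:\X\to S_j$. For a 1-Lipschitz $h$ and $1\le j<I$, the difference $h\circ\pi_j-h\circ\pi_{j-1}$ is a function of $\pi_j$ bounded by $4^{1-j}$. The empirical distribution of $\pi_j(X)$ has mean $\ell^1$ error at most $\sqrt{|S_j|/n}$. Also $\pi_0$ is constant and $|h-h\circ\pi_{I-1}|\le4^{1-I}$. Thus
\[
\delta_n\le8\cdot4^{-I}+4\sum_{j=1}^{I-1}b_j\le Cb\log n .
\]

If $b=b_0$, take $N=r=1$ and two points at distance one. Otherwise $b=b_j$ for some $j\ge1$. Then $b_{j-1}\le b_j$ gives $16m_{j-1}\le m_j\le n$, so $|S_{j-1}|\le m_j/16$. Group $m_j$ points of $S_j$ by their nearest point in $S_{j-1}$, and pair them within groups. This produces $N\ge m_j/4$ pairs, which have the required properties with $r=4^{-j}$.
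\end{proof}

Fix these pairs, and put $a=\sqrt{N/n}$ and $\sigma=ar/2$. For $z\in[-1,1]^N$, let $Q[z]$ give masses $(1\pm az^{(l)})/(2N)$ to the two points of the $l$th pair. Any mass that moves must travel at least $r$, and it suffices to move mass within pairs. Hence
\begin{equation}\label{eq:cube}
\frac\sigma N\sum_l|z^{(l)}-y^{(l)}|\le W(Q[z],Q[y])\le\frac{8\sigma}N\sum_l|z^{(l)}-y^{(l)}|,\qquad \sigma\ge\frac{c\,\delta_n}{\log n}.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $y$ and $z$ be random vectors in $[-1,1]^N$, each with independent coordinates. Suppose that $y^{(l)}$ and $z^{(l)}$ have the same first $k\ge1$ moments for every $l$. Then the marginal distributions of samples of size $n$ from $Q[y]$ and from $Q[z]$ are within $n/\sqrt{k!}$ in total variation.
\end{lemma}

\begin{proof}
Each observation consists of a pair label and a sign. The labels are independent and uniform in both experiments. Condition on them, and let $n_l$ count the label $l$. The sign vectors of different pairs are independent. Under $Q[z]$, the $l$th sign vector has density
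\[
E\prod_{\nu=1}^{n_l}(1+az^{(l)}s_\nu)=\sum_{I\subset\{1,\dots,n_l\}}a^{|I|}\,E\big[(z^{(l)})^{|I|}\big]\prod_{\nu\in I}s_\nu
\]
with respect to the uniform distribution on $\{-1,1\}^{n_l}$. The products of signs are orthonormal. So the total variation distance for this pair is at most $\{\sum_{j>k}\binom{n_l}{j}a^{2j}\}^{1/2}$. Since $E\binom{n_l}j\le(n/N)^j/j!$ and $\sum_{j>k}1/j!\le1/k!$, the mean of this bound is at most $1/\sqrt{k!}$. Now sum over the $N\le n$ pairs.
\end{proof}

\begin{theorem}\label{th:lower}
Let $1/n\le\eps\le c\,\delta_n/\log n$. For every criterion $g$ there are finitely supported distributions $P,Q,Q'$ such that
\[
W(P,Q)\le\eps,\qquad W(Q,Q')\ge\frac{c\sqrt{\eps\delta_n}}{(\log n)^8},\qquad P^n\{g(Q')\le g(Q)\}>0.3 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cube}, we may choose the constant so that $\eps\le\sigma$. Let $k\ge1$ and $J\ge0$ be the least integers with
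\[
k!\ge10^4n^2,\qquad 1600\,\sigma(J+1)4^{-J}\le\eps .
\]
Then $1\le k,J\le C\log n$, and the minimality of $J$ gives $2^{-J}\ge c\sqrt{\eps/(\sigma J)}$.

Take $N$ independent copies of the variables of Lemma \ref{lem:cycle}, and use the same letters for the resulting vectors. Put $Q_i=Q[z_i]$. By (i) and \eqref{eq:cube}, we always have
\[
W(Q_i,Q_{i+1})\ge\sigma\eta\ge\frac{c\sqrt{\eps\sigma}}{k^6J^{3/2}}\ge\frac{c\sqrt{\eps\delta_n}}{(\log n)^8}.
\]

Draw the sample from $Q[\xi]$. The inequalities $g(Q_1)<g(Q_2)<g(Q_3)<g(Q_1)$ cannot all hold. Hence there is a fixed $i$ for which
\[
\Pr\{g(Q_{i+1})\le g(Q_i)\}\ge1/3 .
\]
This event depends only on $z_i$, $z_{i+1}$ and the sample. Given $(z_i,z_{i+1})$, the vectors $\xi$ and $\xi_i$ satisfy the assumptions of Lemma \ref{lem:mom}, by (iii). So the event still has probability at least $1/3-0.01$ when the sample is drawn from $Q[\xi_i]$ instead.

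By (ii) and \eqref{eq:cube},
\[
EW(Q[\xi_i],Q_i)\le16\sigma(J+1)4^{-J}\le\eps/100 .
\]
Thus, with probability at least $1/3-0.02$, both $W(Q[\xi_i],Q_i)\le\eps$ and $g(Q_{i+1})\le g(Q_i)$ hold. Some realization of $(Q[\xi_i],Q_i,Q_{i+1})$ is therefore the required triple $(P,Q,Q')$.
\end{proof}

We can now prove \eqref{eq:law}. Let $\mathcal N$ be the size of a smallest $(1/n)$-net of $\X$, and put $L=\log(n\mathcal N)$. When the covering numbers of $\X$ grow polynomially, $L$ is of order $\log n$.

\begin{theorem}\label{th:main}
For every compact metric space of diameter one, every $n\ge2$ and every $0\le\eps\le1$,
\[
c\Big(\eps+\frac1{\sqrt n}+\frac{\sqrt{\eps\delta_n}}{(\log n)^8}\Big)\ \le\ R_n(\eps)\ \le\ CL^2\Big(\eps+\frac1{\sqrt n}+\sqrt{\eps\delta_n}\Big).
\]
The upper bound is attained by a $CKL$ criterion that does not depend on $\eps$. The same criterion satisfies this bound in every model with $M$ elements that lies within $\eps$ of $P$, with $n^{-1/2}$ replaced by $\sqrt{(1+\log M)/n}$.
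\end{theorem}

\begin{proof}
Consider distributions on two points at distance one. Taking $Q=Q'$ at distance $\eps$ from $P$ gives $R_n(\eps)\ge\eps$. The usual two-point bound for coins with means $1/2\pm1/(8\sqrt n)$ gives $R_n(\eps)\ge cn^{-1/2}$. These two bounds imply the lower bound when $\eps<1/n$ or $\eps>c\,\delta_n/\log n$. In the remaining range, Theorem \ref{th:lower} gives
\[
R_n(\eps)\ge0.3\big\{c\sqrt{\eps\delta_n}\,(\log n)^{-8}-\eps\big\},
\]
and adding the three inequalities completes the lower bound.

For the upper bound we use the following embedding theorem (Bourgain, 1985, combined with Johnson and Lindenstrauss, 1984). A metric space with $\mathcal N$ points embeds in a Euclidean space with dimension and distortion both at most $C\log(2\mathcal N)$. After scaling and translation, we obtain a 1-Lipschitz map from the net into $B\subset\mathbb R^d$, with $d\le CL$, whose inverse is $CL$-Lipschitz. Compose it with a Borel nearest-point map onto the net, and write $Q^\circ$ for the image of a distribution $Q$. By the coupling formula for $W$,
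\[
W(P^\circ,Q^\circ)\le W(P,Q)+2/n,\qquad W(P,Q)\le CL\,W(P^\circ,Q^\circ)+2/n .
\]
The net is a subset of $\X$, so $EW(P^\circ,P_m^\circ)\le\delta_m\le3\delta_n$.

Give $Q$ the value that Definition \ref{def:est} gives to $Q^\circ$, computed from the image of the sample with $\delta=\min(1,3\delta_n)$. Then $K\le CL$, and Theorem \ref{th:upper} applies with $H=1+\log M$ and with misspecification at most $\eps+2/n$. The last display transfers \eqref{eq:upper} back to $\X$.
\end{proof}

The term $\sqrt{\eps\delta_n}$ is the largest of the three exactly when $1/(n\delta_n)<\eps<\delta_n$. Apart from the logarithmic factors, therefore, some divergence matches \eqref{eq:scheffe} for all $\eps$ if and only if the empirical distribution already converges at the parametric rate.

\begin{example}
Let $\X=B$, with $d$ fixed. No embedding is needed, and \eqref{eq:upper} loses only a factor of order $\log n$. For $d\le2$ we have $\delta_n=O(n^{-1/2}\log n)$, while for $d\ge3$ it is of order $n^{-1/d}$ (Dudley, 1969; Fournier and Guillin, 2015). Take $d\ge3$ and $\eps=n^{-1/2}$. The minimax rate over all estimators is $n^{-1/2}$, but
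\[
R_n(n^{-1/2})=n^{-\frac14-\frac1{2d}+o(1)},
\]
and the $MCKLE$ attains this rate.
\end{example}

\begin{example}
Let $\X$ have $s\ge2$ points and the discrete metric. Then $W$ is the total variation distance, and $\delta_n$ is of order $\min(1,\sqrt{s/n})$. Up to powers of $\log(ns)$, the rate is
\[
\eps+n^{-1/2}+\sqrt\eps\,\min\{1,(s/n)^{1/4}\}.
\]
A criterion on the real line can be restricted to $n$ points. So even on the line, no minimum divergence estimator has total variation risk below $c\sqrt\eps/(\log n)^8$ uniformly over models with two elements.
\end{example}

\begin{remark}
The proof of Theorem \ref{th:lower} uses only that the values of $g$ are totally ordered. It covers lexicographic and randomized criteria. It needs no measurability in the sample, since only finitely many samples and candidates occur.

The obstruction also persists in correctly specified models. Apply the theorem to the criterion $\inf\{g(R):W(R,Q)\le\eps\}$, and let $\M$ be the union of the closed $\eps$-balls about $Q$ and $Q'$. Then $P\in\M$, and \eqref{eq:scheffe} holds throughout $\M$. Yet with probability greater than $0.3$, the infimum of $g$ over $\M$ equals its infimum over the ball about $Q'$. Every point of that ball is at least $W(Q,Q')-2\eps$ from $P$.
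\end{remark}

\subsection{Confidence regions and tests}

Mehrali and Asadi (2016) calibrated the level sets of $g$ asymptotically for a scalar parameter, and by simulation for a vector parameter. Inequality \eqref{eq:central} gives a conservative cutoff that is valid for every sample size and any number of parameters.

\begin{corollary}
In the setting of Theorem \ref{th:upper}, let $\delta=1$, $P\in\M$ and $0<\alpha<1$. The region
\[
\mathcal C=\Big\{Q\in\M:\ g(Q)-g(\widehat P)\le\frac{6\{H+3+\log(2/\alpha)\}}{n'}\Big\}
\]
contains $P$ with probability at least $1-\alpha$, and
\[
E\max_{Q\in\mathcal C}W(P,Q)\le C\sqrt{d\{H+\log(1/\alpha)\}/n}.
\]
In particular, rejecting a submodel when it does not meet $\mathcal C$ is a test of level $\alpha$.
\end{corollary}

\begin{proof}
Here $\beta=1/6$. Since $P\le(1-1/n)^{-1}\widetilde P$, inequality \eqref{eq:central}, applied conditionally on the anchor, gives for each fixed $R$
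\[
E\exp\big[n'\beta\{g(P)-g(R)\}\big]\le(1-1/n)^{-n'}\le4 .
\]
By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $n'\beta\{g(P)-g(R)\}\le H+\log(2/\alpha)$ at every point $R$ of the net. By Corollary \ref{cor:stab}, passing from the net to $\widehat P$ costs at most $17n'\beta/n\le3$. This proves the coverage.

For the radius, apply \eqref{eq:unif} with $Q^*=P$. It gives $E\max_{Q\in\mathcal C}D(Q)\le C\{H+\log(1/\alpha)\}/n$. The bound now follows as in \eqref{eq:last}, using $W\le1$.
\end{proof}

\end{document}
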